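# The Limits of Elemental Curvature Bounds for Multi-Agent Optimal Coverage Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the elemental curvature guarantee for placing $N$ sensing agents can be improved. If the coverage objective has elemental curvature $\alpha$, then any $N$ distinct candidate positions achieve a fraction $1-\alpha^N$ of the optimum. We prove that, as $\alpha^N\to0$, efficient algorithms can guarantee essentially nothing more. For every $\varepsilon\in(0,1)$ and every sufficiently small constant $\beta>0$, it is NP-hard to achieve the ratio $1-(1-\varepsilon)\beta$ on instances with $\alpha^N\le\beta$. This holds for identical agents in a rectangle with polygonal obstacles and a piecewise constant event density. We also show that the known greedy bound is attained, for suitable tie-breaking, and that it is asymptotically optimal for general monotone submodular functions given by a value oracle. In contrast, if every position detects every event with probability at least $1-\bar\alpha$, the greedy algorithm achieves the better ratio $1-\bar\alpha^N(1-1/N)^N$, which is tight when the detection probabilities are otherwise arbitrary.

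## I. INTRODUCTION

A team of sensing agents is often deployed to detect random events in a region where obstacles limit what each agent sees. Choosing the positions that maximize the joint detection probability is known as the optimal coverage problem. Since its global optimum is usually out of reach, one looks for fast algorithms with a certified distance from optimality.

Sun, Cassandras and Meng [1] obtained such certificates by restricting the agents to finitely many positions. The objective is then monotone submodular, so the greedy algorithm achieves the ratio $1-1/e$ [2]. For general objectives this cannot be improved [3], [4], but [1] goes further by using two measures of curvature. The *total curvature* $c$ [5] gives a bound $T(c,N)$ suited to weak sensors. The *elemental curvature* $\alpha$ of Wang et al. [6] gives a bound $E(\alpha,N)$ suited to strong sensors. The guarantee of [1] is $L(N)=\max\{T(c,N),E(\alpha,N)\}$. Later work has added certificates that use other information about the instance [7], [8]; see also the survey [9].

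The limits of total curvature are understood. The bound $T(c,N)$ is tight for the greedy algorithm [5], whereas Sviridenko, Vondrák and Ward [10] approach the better ratio $1-c/e$ with another algorithm and show that it is optimal in the value oracle model. We know of no corresponding result for elemental curvature below one. Hardness results for maximum coverage and its variants [4], [11], [12] do not control this parameter: two positions with disjoint, nontrivial fields of view already force $\alpha=1$.

Our main result (Theorem 1) is that, unless P = NP, *no polynomial-time algorithm reduces the gap $1-E(\alpha,N)$, or the gap $1-L(N)$, by any constant factor on all instances*. When $\alpha^N$ is a sufficiently small constant, it is hard even to improve appreciably on the guarantee of an arbitrary placement. The result holds in the geometric model of [1], and it allows the algorithm to leave the discrete set of positions, as the Greedy-Gradient Algorithm (GGA) of [1] does.

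We also give limits that hold at every curvature. The greedy algorithm can attain exactly $E(\alpha,N)$ (Theorem 2). For general submodular objectives, beating this ratio by a constant takes exponentially many value queries (Theorem 3). Finally, the closed form used for $\alpha$ in [1] is only an upper estimate $\bar\alpha$. We show that it supports a better guarantee than $E(\bar\alpha,N)$, with a gap that is smaller by a factor approaching $e$ (Theorem 4).

Sec. II formulates the problem, and Sec. III proves the hardness theorem. Sec. IV treats the greedy algorithm and the oracle model, and Sec. V treats $\bar\alpha$. Two auxiliary constructions are given in the appendices.

## II. OPTIMAL COVERAGE PROBLEM FORMULATION

We use the model of [1]. The *mission space* $\Omega\subset\mathbb R^2$ is a polygon, and the *feasible space* $F$ is what remains after removing the interiors of some polygonal obstacles. Events have a density $R(x)\ge0$ supported in $F$. An agent at $s$ detects an event at $x$ with probability $\hat p(x,s)=e^{-\lambda\|x-s\|}$ if the segment $sx$ lies in $F$ and has length at most $\delta$. Otherwise $\hat p(x,s)=0$. The coverage of a placement $S$ is
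$$H(S)=\int_\Omega R(x)\Big[1-\prod_{s\in S}\big(1-\hat p(x,s)\big)\Big]dx. \tag{1}$$

Given a set $Y\subset F$ of $n\ge N$ candidate positions, let $H^*$ be the maximum of $H(S)$ over $S\subseteq Y$ with $|S|\le N$. The *ratio* of a placement is its coverage divided by $H^*$. We write $S+i$ for $S\cup\{i\}$ and $H(i|S)=H(S+i)-H(S)$. The greedy algorithm starts from $\emptyset$ and adds a position maximizing $H(i|S)$ at each of $N$ steps.

**Definition 1:** The *elemental curvature* is the least $\alpha\ge0$ such that $H(i|S+j)\le\alpha H(i|S)$ for all $S\subseteq Y$ and all distinct $i,j\in Y\setminus S$.

Wang et al. [6] proved the following for monotone submodular functions that vanish at $\emptyset$. If the elemental curvature is at most $\alpha<1$, the greedy ratio is at least
$$E(\alpha,N)=1-\Big(\frac{\alpha-\alpha^N}{1-\alpha^N}\Big)^N\ \ge\ 1-\alpha^N. \tag{2}$$
If $\alpha^N=\beta\in(0,1)$ is fixed and $N\to\infty$, then $E(\alpha,N)\to1-\beta^{1/(1-\beta)}$. The weaker guarantee on the right of (2) requires no optimization.

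**Lemma 1:** Every $S\subseteq Y$ with $|S|=N$ satisfies $H(S)\ge(1-\alpha^N)H^*$.

*Proof:* For $j\notin X$, write $H(Y)-H(X+j)$ as a telescoping sum of marginal gains, and apply Definition 1 to remove $j$ from each term. This gives
$$H(Y)-H(X+j)\le\alpha[H(Y\setminus\{j\})-H(X)]\le\alpha[H(Y)-H(X)].$$
By induction, $H(S)\ge(1-\alpha^N)H(Y)$, and $H(Y)\ge H^*$. ∎

Our examples are most easily described by listing which positions see each event.

**Definition 2:** A *pattern system* on $Y=\{1,\dots,n\}$ is a finite list of subsets of $Y$, called patterns, with nonnegative weights. We denote by $r(S)$ the weight of the patterns disjoint from $S$, and by $W=r(\emptyset)$ the total weight.

**Lemma 2:** For every pattern system and every $\kappa\in(0,1)$, there is a rectangular mission space with polygonal obstacles, a piecewise constant density and $n$ candidate positions with the following properties, when $\lambda=0$ and $\delta$ is at least its diameter.

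1. $H(S)=W-r(S)$ for all $S\subseteq Y$.
2. Any placement of $N\le n$ agents in $F$ can be rounded to at most $N$ candidate positions, losing at most $\kappa W$ in coverage.
3. Every placement at candidate positions is a local maximizer of coverage over $F^N$.

For rational data, the construction and the rounding take time polynomial in the input size and $1/\kappa$.

The proof is in Appendix I.

## III. HARDNESS OF IMPROVING THE CURVATURE BOUND

**Theorem 1:** For every $\varepsilon\in(0,1)$ there is $\beta_0>0$ such that the following holds for all fixed $\beta\in(0,\beta_0]$, $\lambda\ge0$ and $\delta>0$. Unless P = NP, no polynomial-time algorithm achieves the ratio
$$1-(1-\varepsilon)\beta$$
on all instances with a rectangular mission space, polygonal obstacles, a piecewise constant density and $\alpha^N\le\beta$. This remains true if the algorithm may place agents anywhere in $F$ while still being compared with $H^*$.

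By Lemma 1, the ratio $1-\beta$ is trivial on these instances. The smallest gap that can be guaranteed in polynomial time is therefore $(1-o(1))\beta$ as $\beta\to0$. Moreover, $1-L(N)\le1-E(\alpha,N)\le\alpha^N$, so Theorem 1 excludes a general guarantee of $1-(1-\varepsilon)(1-L(N))$.

The obvious way to lower the curvature of a hard instance is to give each agent an independent chance of detecting each event. By Theorem 4, this cannot produce a gap above $\beta/e$. We instead use the random background detections to *measure* how many agents occupy each of two groups of positions. The hard instance is switched on only when both counts are right, and it is designed so that being switched on gains almost nothing unless one solves it.

### A. A Gap Problem from Projection Games

A *projection game* has vertex sets $U,V$, label sets $\Sigma_1,\Sigma_2$, a probability distribution on edges $uv\in U\times V$, and a map $\pi_{uv}:\Sigma_2\to\Sigma_1$ for each edge. A labeling assigns labels from $\Sigma_1$ to $U$ and from $\Sigma_2$ to $V$. It satisfies $uv$ if $\pi_{uv}$ maps the label of $v$ to that of $u$. The *value* of the game is the largest probability with which a labeling satisfies a random edge.

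**Lemma 3:** For every integer $K\ge2$ there are label sets of sizes $q_1,q_2\ge2$ for which it is NP-hard to distinguish games of value $1$ from games of value at most $K^{-5}$, even under the following conditions. The sizes $|U|=|V|=\nu$ exceed any prescribed constant. Each endpoint of a random edge is uniformly distributed. All functions $g:U\to\mathbb R$ and $g':V\to\mathbb R$ satisfy
$$\mathbb E[g(u)g'(v)]\le\mathbb E[g]\,\mathbb E[g']+K^{-1}\sqrt{\mathbb E[g^2]\,\mathbb E[g'^2]}. \tag{3}$$

This follows from parallel repetition [13] and the known device of adding trivial constraints [14], [15]. We give the derivation in Appendix II.

Given such a game, let
$$Y_1=U\times\Sigma_1,\qquad Y_2=V\times\Sigma_2,\qquad Y=Y_1\sqcup Y_2,\qquad N=q_1\nu.$$
Thus $n=q\nu$, where $q=q_1+q_2$. A set $S\subseteq Y$ proposes labels for $U$ by *omitting* positions, and for $V$ by *occupying* them:
$$Z_u=\{\ell:(u,\ell)\notin S\},\qquad S_v=\{\ell':(v,\ell')\in S\}.$$
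Let $z(S)$ be the average of $|Z_u|$ and $\sigma(S)$ the average of $|S_v|$. Since $|S|=\nu(q_1-z(S)+\sigma(S))$, we have $|S|=N$ exactly when $z(S)=\sigma(S)$.

For each edge $uv$ and each $\ell\in\Sigma_1$, form the *block*
$$B=\{(u,\ell)\}\cup\{(v,\ell'):\pi_{uv}(\ell')=\ell\},$$
with weight $w(B)$ equal to the probability of $uv$. Let $D(S)$ be the weight of the blocks disjoint from $S$, and let $D_i(S)$ be the weight of those among them that contain $i$. A position lies in exactly one block of each edge at its vertex. Hence
$$D(S)=\mathbb E\,|Z_u\setminus\pi_{uv}(S_v)|\le z(S)\le q_1,\qquad D_i(S)\le1/\nu. \tag{4}$$

**Lemma 4:** If the game has value $1$, some $O\subseteq Y$ has $z(O)=\sigma(O)=1$ and $D(O)=0$. If it has value at most $K^{-5}$, then $D(S)\ge z(S)-11/K$ whenever $z(S),\sigma(S)\le2$.

*Proof:* In the first case, take $Z_u$ and $S_v$ to be the singletons given by a perfect labeling.

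In the second case, put $I_{uv}=|Z_u\cap\pi_{uv}(S_v)|\le\min\{|Z_u|,|S_v|\}$. We must show that $\mathbb E I_{uv}\le11/K$. Every edge belongs to at least one of three classes.

First, suppose that both lists have size at most $K^2$. Labeling each vertex by a uniformly random member of its list (arbitrarily if the list is empty) satisfies such an edge with probability at least $I_{uv}/K^4$. These edges contribute at most $K^4K^{-5}=1/K$.

Second, suppose that one list is larger than $K^2$ and the other has size at most $K$. By Markov's inequality these edges have probability at most $4/K^2$, so they contribute at most $4/K$.

Third, suppose that both lists are larger than $K$. Let $g(u)=|Z_u|^{1/2}$ if $|Z_u|>K$ and $g(u)=0$ otherwise, and define $g'(v)$ from $S_v$ in the same way. Both functions have mean at most $2/\sqrt K$ and second moment at most $2$. On these edges $I_{uv}\le g(u)g'(v)$, so by (3) they contribute at most $4/K+2/K$. ∎

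### B. The Pattern System

Fix a rational $\gamma\in(0,\varepsilon/16]$ and take $K=\lceil11/\gamma\rceil$. This fixes $q_1$ and $q_2$. Given $\beta$, choose a rational $\theta$ with
$$(1-2\gamma)\beta\le e^{-q_1\theta}\le(1-\gamma)\beta. \tag{5}$$
By taking $\beta_0$ small, we may assume that $\theta$ is as large as needed in terms of $\gamma$. We then take $\nu$ large in terms of all these constants. Unless stated otherwise, constants in asymptotic notation depend only on $\gamma$.

Let $\tau=\theta/\nu$, so that $N\tau=q_1\theta$. A random *background* $\Gamma\subseteq Y$ contains each position independently with probability $\tau$. Write $P(\Gamma)$ for its probability, and define its excess by
$$t(\Gamma)=\max\Big\{\frac{|\Gamma\cap Y_1|}{\theta}-1,\ \ \frac{|\Gamma\cap Y_2|}{\theta}-(q_2-1)\Big\}.$$

Let the switch $\phi(\Gamma)$ equal $1$ if $t(\Gamma)\le\gamma$, equal $0$ if $t(\Gamma)\ge2\gamma$, and be linear in $t(\Gamma)$ in between. Adding a position to $\Gamma$ never increases $\phi$, and decreases it by at most $1/(\gamma\theta)$. Let $\chi(\Gamma)$ be the indicator of $|\Gamma|\le(q+1)\theta$. Note that $\phi\le\chi$.

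The patterns are of two kinds:

- each set $\Gamma$, with weight $P(\Gamma)\,[\chi(\Gamma)-(1-\gamma)\phi(\Gamma)]$;
- each union $\Gamma\cup B$ with a block $B$, with weight $(1-4\gamma)P(\Gamma)\phi(\Gamma)w(B)$.

Only backgrounds of size at most the constant $(q+1)\theta$ receive positive weight. The system can therefore be listed in polynomial time.

Let $\Gamma_S$ contain each position of $Y\setminus S$ independently with probability $\tau$. Summing the two kinds of weight gives
$$r(S)=(1-\tau)^{|S|}\,\mathbb E\big[\chi(\Gamma_S)-\omega(S)\phi(\Gamma_S)\big],\qquad \omega(S)=1-\gamma-(1-4\gamma)D(S). \tag{6}$$
The two entries in the maximum defining $t(\Gamma_S)$ have means $z(S)-1$ and $1-\sigma(S)$. This is how the background measures $S$.

Every count used below is a binomial variable $X$ with mean at most $q\theta$. The Chernoff bound gives, uniformly in $S$ and $\nu$,
$$\Pr\big[\,|X-\mathbb EX|>\gamma\theta-2\,\big]\le e^{-\Omega(\theta)}. \tag{7}$$

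### C. Curvature Calculation

**Lemma 5:** The function $H=W-r$ has elemental curvature at most
$$\alpha_0=\frac{1-\tau}{1-\tau\xi},\qquad\text{where }0\le\xi=O(\theta^{-2}),$$
and $\alpha_0^N\le(1-\gamma/2)\beta$. Moreover, $H(i|S)\ge(1-\tau)^n\tau\gamma/2$ whenever $i\notin S$ and $|S|\le n-2$.

*Proof:* Fix $S$ and distinct $i,j\notin S$, and write $\omega=\omega(S)$. The gain $H(i|S)$ is the weight of the patterns that avoid $S$ and contain $i$. In such a pattern, $i$ either belongs to the background or belongs only to the block. Accordingly, for $X\subseteq Y\setminus(S+i)$ put
$$\Psi(X)=\tau\big[\chi(X+i)-\omega\phi(X+i)\big]+(1-\tau)(1-4\gamma)D_i(S)\phi(X).$$
Let $\Lambda=\Gamma_{S+i+j}$, $A_0=\mathbb E\Psi(\Lambda)$ and $A_1=\mathbb E\Psi(\Lambda+j)$. Splitting according to whether the background contains $j$, we obtain
$$H(i|S)=(1-\tau)^{|S|}\big[(1-\tau)A_0+\tau A_1\big],\qquad H(i|S+j)\le(1-\tau)^{|S|+1}A_0. \tag{8}$$
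The inequality holds because a pattern that avoids $j$ has a background that avoids $j$.

Since $\omega\le1-\gamma$, (7) gives
$$A_0\ge\tau\big(\gamma-e^{-\Omega(\theta)}\big)\ge\tau\gamma/2.$$
Together with (8) and $A_1\ge0$, this proves the last assertion.

We next bound $A_0-A_1$ from above, treating the three terms of $\Psi$ in turn.

The term with $\chi$ contributes at most $\tau\Pr[|\Lambda|+2>(q+1)\theta]\le\tau e^{-\Omega(\theta)}$.

The term with $\omega$ contributes $-\tau\omega\,\mathbb E[\phi(\Lambda+i)-\phi(\Lambda+i+j)]$. This is nonpositive if $\omega\ge0$. If $\omega<0$, then (4) and $(1-4\gamma)(1+3\gamma)\le1-\gamma$ imply $z(S)\ge D(S)>1+3\gamma$. The mean of $|\Lambda\cap Y_1|$ then exceeds $(1+3\gamma)\theta-2$, while $\phi(\Lambda+i)>0$ requires $|\Lambda\cap Y_1|<(1+2\gamma)\theta$. Since $-\omega\le q_1$, the contribution is at most $\tau q_1e^{-\Omega(\theta)}$.

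The term with $D_i(S)$ contributes at most $\frac1\nu\cdot\frac1{\gamma\theta}=\frac{\tau}{\gamma\theta^2}$, by (4).

Hence $A_1\ge(1-\xi)A_0$ for some $\xi=O(\theta^{-2})$ independent of $S$, $i$, $j$ and $\nu$. Now (8) gives $H(i|S+j)\le\alpha_0H(i|S)$. Finally, for large $\theta$, Bernoulli's inequality and (5) give
$$\alpha_0^N\le\frac{e^{-q_1\theta}}{1-q_1\theta\xi}\le\frac{(1-\gamma)\beta}{1-O(1/\theta)}\le(1-\gamma/2)\beta.\qquad∎$$

### D. The Optimality Gap

**Lemma 6:** We have $W\le1+\gamma$. If the game has value $1$, some $O$ with $|O|=N$ has $r(O)\le2\gamma\beta$. If it has value at most $K^{-5}$, every $S$ with $|S|\le N$ has $r(S)\ge(1-11\gamma)\beta$.

*Proof:* For large $\nu$, (5) gives $(1-3\gamma)\beta\le(1-\tau)^N\le\beta$. Since $z(\emptyset)=q_1\ge2$, (6) and (7) give $W\le1+q_1e^{-\Omega(\theta)}\le1+\gamma$.

If the value is $1$, take $O$ from Lemma 4. Then $\omega(O)=1-\gamma$, and $\mathbb E\phi(\Gamma_O)\ge1-\gamma$ by (7). Thus $r(O)\le\beta[1-(1-\gamma)^2]\le2\gamma\beta$.

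Suppose that the value is at most $K^{-5}$. As $r$ is nonincreasing, we may assume $|S|=N$, so that $z(S)=\sigma(S)$. By (7), $\mathbb E\chi(\Gamma_S)\ge1-\gamma$.

If $|z(S)-1|>3\gamma$, one of the entries defining $t(\Gamma_S)$ has mean above $3\gamma$. Then $\mathbb E\phi(\Gamma_S)\le\gamma$, while $\omega(S)\le1$.

If $|z(S)-1|\le3\gamma$, Lemma 4 gives $D(S)\ge1-4\gamma$. Then $\omega(S)\le1-\gamma-(1-4\gamma)^2\le7\gamma$.

In both cases the expectation in (6) is at least $1-8\gamma$. Hence $r(S)\ge(1-3\gamma)(1-8\gamma)\beta\ge(1-11\gamma)\beta$. ∎

*Proof of Theorem 1:* Apply Lemma 2 to the pattern system, with a fixed rational $\kappa\in(0,\gamma\beta/4]$. Shrink the mission space until its diameter $d$ satisfies $d\le\delta$ and $\lambda d\le\nu^{-3}$, rescaling $R$ to preserve all weights.

Let $H_\lambda$ be the objective with the prescribed $\lambda$, and let $H$ be the objective with $\lambda=0$. Every visible event is detected with probability at least $e^{-\lambda d}$. Thus $H-2\nu^{-3}\le H_\lambda\le H$ for all placements of any number of agents.

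In this paragraph, constants may also depend on $\theta$. By Lemma 5, the gains $H(i|S)$ in Definition 1 are $\Omega(1/\nu)$. The curvature $\alpha$ of $H_\lambda$ is therefore at most $\alpha_0+O(\nu^{-2})$. Hence $\alpha^N\le\alpha_0^N(1+O(1/\nu))\le\beta$ for large $\nu$, and the instance belongs to the stated class.

Suppose that an algorithm achieves the ratio $1-(1-\varepsilon)\beta$. Round its output to $S\subseteq Y$ by Lemma 2. If the game has value $1$, then
$$H(S)\ge[1-(1-\varepsilon)\beta]H(O)-2\nu^{-3}-\kappa W.$$
The last two terms sum to at most $\gamma\beta$ in absolute value. By Lemma 6,
$$r(S)\le2\gamma\beta+(1-\varepsilon)(1+\gamma)\beta+\gamma\beta\le(1-12\gamma)\beta.$$
If the game has value at most $K^{-5}$, then $r(S)\ge(1-11\gamma)\beta$. Computing $r(S)$ thus solves the NP-hard problem of Lemma 3. ∎

## IV. LIMITS AT EVERY CURVATURE

Theorem 1 concerns all efficient algorithms, but it needs $\alpha^N$ to be small. We now remove this restriction for the greedy algorithm and for the value oracle model. Both results use one family of functions, which adapts the hidden-set construction of Nemhauser and Wolsey [3].

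Fix $\alpha\in(0,1)$, an integer $0\le h\le N-2$, and $O\subseteq Y$ with $|O|=N$. Define
$$a=\frac{\alpha-\alpha^{N-h}}{1-\alpha^{N-h}},\qquad
\psi(k)=\begin{cases}a^k,&0\le k\le h,\\[2pt] a^h\,\dfrac{\alpha^{k-h}-\alpha^{N-h}}{1-\alpha^{N-h}},&h\le k\le N,\end{cases}$$
and let $r_O(S)=a^{|S\setminus O|}\psi(|S\cap O|)$. Then $r_O(O)=0$, whereas $r_O(S)=a^{|S|}$ whenever $|S\cap O|\le h+1$. For a set function $g$, write $\Delta_ig(S)=g(S)-g(S+i)$.

**Lemma 7:** For $j\notin S$ we have $r_O(S+j)\le\alpha r_O(S)$. For distinct $i,j\notin S$ we have $0\le\Delta_ir_O(S+j)\le\alpha\Delta_ir_O(S)$.

*Proof:* The first claim follows from $a\le\alpha$ and $\psi(k+1)\le\alpha\psi(k)$. It also shows that the differences are nonnegative.

If $j\notin O$, adding $j$ multiplies $\Delta_ir_O$ by $a$. If $i\notin O$, then $\Delta_ir_O=(1-a)r_O$, and the first claim applies. If $i,j\in O$, note that $\psi(k)-\psi(k+1)$ equals $(1-a)a^k$ for $k\le h$ and $(1-a)a^h\alpha^{k-h}$ for $k\ge h$. Adding $j$ therefore multiplies $\Delta_ir_O$ by $a$ or by $\alpha$. ∎

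**Theorem 2:** For every $N\ge2$ and $\alpha\in(0,1)$, there is a mission space with obstacles, with $\lambda=0$ and elemental curvature exactly $\alpha$, on which some run of the greedy algorithm has ratio exactly $E(\alpha,N)$. The resulting placement is a local maximizer over $F^N$, so the gradient phase of the GGA has no ascent direction.

*Proof:* Take $h=0$ and $n=2N$. Form a random pattern as follows. Include each position of $O$ independently with probability $1-\alpha$, conditioned on including at least one. Independently, include each other position with probability $1-a$. Weighting patterns by their probabilities gives $W=1$ and $r=r_O$. Apply Lemma 2.

By Lemma 7 the curvature is at most $\alpha$, with equality for $i,j\in O$. While $S\cap O=\emptyset$, all available positions have the same gain, because $\psi(1)=a$. The greedy algorithm may therefore return $Y\setminus O$. Its coverage is $1-a^N=E(\alpha,N)$, while $H(O)=1$. ∎

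**Remark 1** Slightly increasing the probability $1-a$ forces every greedy run to return $Y\setminus O$. The curvature is unchanged, and the ratio is arbitrarily close to $E(\alpha,N)$.

**Theorem 3:** Fix $\beta\in(0,1)$ and $\varepsilon>0$. Consider monotone submodular functions $f$ with $f(\emptyset)=0$ and elemental curvature at most $\beta^{1/N}$, accessible only through value queries. A randomized algorithm that achieves expected ratio $1-\beta^{1/(1-\beta)}+\varepsilon$ on all of them needs $2^{\Omega(N)}$ queries as $N\to\infty$, even when $n=O(N)$. The implied constants depend on $\beta$ and $\varepsilon$.

*Proof:* Let $K$ be a large integer, and take $\alpha=\beta^{1/N}$, $h=\lfloor N/K\rfloor$ and $n=6K^2N$. Put
$$g(S)=\max\Big\{0,\,1-\frac{|S|}{KN}\Big\},\qquad f_O(S)=1-g(S)r_O(S),\qquad f_0(S)=1-g(S)a^{|S|}.$$
The marginal gains of $f_O$ are
$$f_O(i|S)=g(S)\,\Delta_ir_O(S)+\Delta_ig(S)\,r_O(S+i).$$
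Both $g$ and $\Delta_ig$ are nonnegative and nonincreasing. By Lemma 7, $f_O$ is monotone and submodular, with curvature at most $\alpha$. Its optimum is $f_O(O)=1$.

Choose $O$ uniformly at random. For a fixed $S$, the values $f_O(S)$ and $f_0(S)$ can differ only if $|S|<KN$ and $|S\cap O|\ge k$, where $k=h+1>N/K$. This has probability at most
$$\binom Nk\Big(\frac1{6K}\Big)^k\le\Big(\frac e6\Big)^k\le2^{-N/K}.$$

Suppose that the algorithm makes at most $2^{N/(2K)}$ queries, counting its output as a query. Fix its random choices and run it on $f_0$. By a union bound, its run on $f_O$ is identical except with probability $2^{-N/(2K)}$. Hence, for some $O$, its expected value is at most
$$1-(1-1/K)a^N+2^{-N/(2K)}.$$
Since $1-a=(1-\alpha)/(1-\alpha^{N-h})$, we have $a^N\to\beta^{1/(1-\beta^{1-1/K})}$ as $N\to\infty$. Taking $K$ large completes the proof. ∎

Thus, in the oracle model, the improvement that [10] obtains for total curvature has no counterpart for elemental curvature.

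## V. AGENTS WITH A DETECTION FLOOR

Define
$$\bar\alpha=1-\inf\{\hat p(x,s):s\in Y,\ R(x)>0\}.$$
It is immediate from (1) that $\alpha\le\bar\alpha$. In [1], the elemental curvature is equated with this expression, with the infimum taken over all of $\Omega$. The equality can fail badly, since the instances of Theorem 2 have $\bar\alpha=1$ and any prescribed $\alpha\in(0,1)$. The guarantee $E(\bar\alpha,N)$ remains valid (see [7] for a later treatment), but it can be improved.

We call an instance *tabulated* if it has finitely many weighted events whose detection probabilities are listed explicitly and need not come from a distance law.

**Theorem 4:** On every instance, geometric or tabulated, the greedy ratio is at least
$$1-\bar\alpha^N\Big(1-\frac1N\Big)^N. \tag{9}$$
For every $N$ and $\bar\alpha\in(0,1)$, some greedy run on a tabulated instance with all detection probabilities at least $1-\bar\alpha$ attains (9). For fixed $\beta\in(0,1)$ and $\varepsilon>0$, it is NP-hard to achieve the ratio $1-\beta/e+\varepsilon$ on tabulated instances with $\bar\alpha^N\le\beta$.

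*Proof:* The case $\bar\alpha=0$ is trivial. Otherwise write $1-\hat p=\bar\alpha(1-p')$, so that $p'\in[0,1]$ wherever $R>0$. Let $G$ be the objective (1) with $p'$ in place of $\hat p$, and let $W$ be the total event weight. Then
$$H(S)=W(1-\bar\alpha^{|S|})+\bar\alpha^{|S|}G(S). \tag{10}$$
Thus $H$ and $G$ rank sets of equal size identically, and they have the same greedy runs.

The function $G$ is monotone submodular [1], so a greedy solution $S$ satisfies $G^*-G(S)\le(1-1/N)^NG^*$ by [2]. Using (10) and $G^*\le H^*$, we obtain
$$H^*-H(S)=\bar\alpha^N\big(G^*-G(S)\big)\le\bar\alpha^N(1-1/N)^NH^*.$$

For equality, take $N$ events of equal weight. Give each event a position with $p'=1$ on that event and $p'=0$ elsewhere. Add $N$ positions with $p'=1/N$ everywhere. The greedy algorithm may select the latter $N$ positions, while $G^*=H^*=W$.

For hardness, we use Feige's theorem [4]. For every $\eta>0$, it is NP-hard to distinguish set systems in which $N$ sets cover all elements from those in which any $N$ sets cover at most a fraction $1-1/e+\eta$. Let $p'$ be the incidence matrix of the system, and choose a rational $\bar\alpha$ with $\beta-\eta\le\bar\alpha^N\le\beta$. By (10), $H^*/W$ equals $1$ in the first case and is at most $1-(\beta-\eta)(1/e-\eta)$ in the second. Take $\eta$ small. ∎

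**Remark 2** The bound (9) is never below $E(\bar\alpha,N)$, because $(1-\bar\alpha^{N-1})/(1-\bar\alpha^N)\ge1-1/N$. The quotient of the two gaps tends to $e$ as $N\to\infty$ and $\bar\alpha^N\to0$. Table I compares the gaps for $N=10$, the team size used in [1].

*TABLE I: Guaranteed optimality gap (one minus the ratio) for $N=10$.*

| $\alpha$ or $\bar\alpha$ | Any placement (Lemma 1) | Greedy, given $\alpha$ (2) | Greedy, given $\bar\alpha$ (9) |
|---|---|---|---|
| 0.95 | 0.5987 | 0.2643 | 0.2088 |
| 0.90 | 0.3487 | 0.1888 | 0.1216 |
| 0.80 | 0.1074 | 0.0791 | 0.0374 |
| 0.60 | 0.0060 | 0.0058 | 0.0021 |

## VI. CONCLUSION AND FUTURE WORK

We have shown that, unless P = NP, no polynomial-time algorithm reduces the gap in the elemental curvature guarantee by a constant factor on all planar mission spaces with obstacles. As $\beta\to0$, the best gap that can be guaranteed under the condition $\alpha^N\le\beta$ is asymptotic to $\beta$, which any placement at $N$ candidate positions already meets. Under the stronger condition $\bar\alpha^N\le\beta$, the greedy gap is at most $\beta/e$, and this is optimal for tabulated instances.

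Two questions remain. The constant $\beta_0$ in Theorem 1 is very small, and we have not determined the exact polynomial-time threshold for explicit coverage instances at a fixed $\beta$. It is also open whether (9) can be improved in obstacle-free spaces by using the exponential form of the sensing law.

## APPENDIX I: PROOF OF LEMMA 2

Discard empty patterns, and assume that some pattern remains, since otherwise we may take $R=0$. Split each pattern into $\lceil n^2/\kappa\rceil$ copies of equal weight. This gives patterns $\Gamma_1,\dots,\Gamma_m$ with $m\ge n$, each of weight at most $\kappa W/n^2$.

Let $\Omega=[0,m+1]\times[0,1]$ and $\eta=1/(200m^2)$. Put candidate $j$ at $(j,0)$. For each $j\in\Gamma_k$, define the corridor
$$C_{jk}=\{(x,y)\in\Omega:|x-c_{jk}(y)|\le\eta\},\qquad c_{jk}(y)=(1-y)j+yk.$$
The side lines of the corridors cut $\Omega$ into polynomially many convex cells. The cells lying in no corridor are the obstacles. Spread the weight of $\Gamma_k$ uniformly over the target
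$$Q_k=[k-\eta/2,\,k+\eta/2]\times[1-\eta/(2m),\,1].$$
If $j\in\Gamma_k$, the convex set $C_{jk}$ contains both $(j,0)$ and $Q_k$. Hence candidate $j$ sees all of $Q_k$.

Now suppose that an agent at $(x,y)$ sees a part of $Q_k$ of positive area. Outside the corridors, $F$ consists of finitely many segments, and sight lines along these reach only a set of area zero. Thus some segment from $Q_k$ to the agent lies in the union of the corridors.

At heights of at least $1-1/(4m)$, each corridor $C_{j'k'}$ stays within $1/4+\eta<1/2$ of the abscissa $k'$. In this strip, the segment therefore uses only corridors of target $k$. In particular, an agent in this strip sees at most one target.

If $y<1-1/(4m)$, the segment crosses the band between heights $1-1/(4m)$ and $1-1/(8m)$. In this band the corridors of target $k$ are disjoint, because their centers are at least $1/(8m)>2\eta$ apart. The segment thus crosses the band inside a single $C_{jk}$. Its horizontal deviation from $c_{jk}$ is affine in the height, and is at most $\eta$ in absolute value at both ends of the band. Consequently,
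$$|x-c_{jk}(y)|\le17m\eta<\frac1{8m}\qquad\text{for some }j\in\Gamma_k. \tag{11}$$

If $y\le1/(4m)$, then (11) gives $|x-j|<1/2$. The agent therefore sees only targets that its nearest candidate sees completely. This proves properties 1 and 3.

If $1/(4m)<y<1-1/(4m)$, then for fixed $j$ the values $c_{jk}(y)$ are more than $1/(4m)$ apart. Hence (11) holds for at most one $k$ per $j$, and the agent sees at most $n$ targets.

To round a placement, move each agent with $y\le1/(4m)$ to its nearest candidate and delete the others. The loss is at most $Nn\cdot\kappa W/n^2\le\kappa W$. This proves property 2. ∎

## APPENDIX II: PROOF OF LEMMA 3

By [4], there is a constant $c_0>0$ for which it is NP-hard to distinguish value $1$ from value at most $1-c_0$ in the clause–variable game of a 3CNF formula in which every variable occurs five times. Here $V$ is the set of clauses, $U$ is the set of variables, the label sets have constant size, and both marginals are uniform.

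Add $(K^2-1)|U|$ *blank* vertices to $U$. With probability $K^{-2}$, draw an original edge. Otherwise, draw $v$ and a blank vertex independently and uniformly, and let the projection be a fixed constant map. Both marginals remain uniform, and the value is either $1$ or at most $1-c_0K^{-2}$.

Consider the operator $g'\mapsto\mathbb E[g'(v)\mid u]$. It preserves constants and means. If $g'$ has mean zero, its image vanishes on the blank vertices. By Jensen's inequality, the image then has squared norm at most $K^{-2}\mathbb E[g'^2]$. Thus every singular value other than that of the constants is at most $1/K$. The same is true of every tensor power of the operator, so every parallel repetition of the game satisfies (3).

Raz's theorem [13] states that if a game has value at most $1-c'$, its $k$-fold repetition has value at most $2^{-c''k}$, where $c''>0$ depends only on $c'$ and the sizes of the label sets. Hence a number of repetitions depending only on $K$ reduces the value in the second case to at most $K^{-5}$. Repetition preserves value $1$, uniform marginals and the projection property.

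Finally, attach independent, uniformly distributed dummy indices to the two endpoints of each edge. Choose their ranges so that the two vertex sets have the same, sufficiently large, size. This changes neither the value nor the nonzero singular values. ∎

## REFERENCES

[1] X. Sun, C. G. Cassandras, and X. Meng, "A submodularity-based approach for multi-agent optimal coverage problems," arXiv:1708.04201, 2017.

[2] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Mathematical Programming*, vol. 14, 1978.

[3] G. L. Nemhauser and L. A. Wolsey, "Best algorithms for approximating the maximum of a submodular set function," *Mathematics of Operations Research*, vol. 3, 1978.

[4] U. Feige, "A threshold of ln n for approximating set cover," *Journal of the ACM*, vol. 45, 1998.

[5] M. Conforti and G. Cornuéjols, "Submodular set functions, matroids and the greedy algorithm: Tight worst-case bounds and some generalizations of the Rado–Edmonds theorem," *Discrete Applied Mathematics*, vol. 7, 1984.

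[6] Z. Wang, B. Moran, X. Wang, and Q. Pan, "Approximation for maximizing monotone non-decreasing set functions with a greedy method," *Journal of Combinatorial Optimization*, vol. 31, 2016.

[7] S. Welikala and C. G. Cassandras, "Performance-guaranteed solutions for multi-agent optimal coverage problems using submodularity, curvature, and greedy algorithms," arXiv:2403.14028, 2024.

[8] B. Li, B. Van Over, E. K. P. Chong, and A. Pezeshki, "On bounds for greedy schemes in string optimization based on greedy curvatures," arXiv:2404.06669, 2024.

[9] Y. Liu, E. K. P. Chong, A. Pezeshki, and Z. Zhang, "Submodular optimization problems and greedy strategies: A survey," arXiv:1905.03308, 2019.

[10] M. Sviridenko, J. Vondrák, and J. Ward, "Optimal approximation for submodular and supermodular optimization with bounded curvature," arXiv:1311.4728, 2013.

[11] S. Barman, O. Fawzi, and P. Fermé, "Tight approximation guarantees for concave coverage problems," arXiv:2010.00970, 2020.

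[12] S. Bhore, T. M. Chan, and P. Manurangsi, "Approximation algorithms for geometric maximum coverage," arXiv:2607.29160, 2026.

[13] R. Raz, "A parallel repetition theorem," *SIAM Journal on Computing*, vol. 27, 1998.

[14] U. Feige and J. Kilian, "Two-prover protocols—low error at affordable rates," *SIAM Journal on Computing*, vol. 30, 2000.

[15] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," in *Proc. ACM Symposium on Theory of Computing*, 2014.
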